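# A SHORT PROOF OF WEIGHTED $L_p$-SCALARIZATION FOR CONVEX TARGET SETS

Claude

*Autonomous unpublished manuscript*

If a multicriteria problem has a convex target set, then for each $1\le p\le\infty$ every Pareto optimal point minimizes an $L_p$-distance from the vector of individual maxima (assumed to exist), with non-negative weights that are not all zero. This known theorem is given a short, self-contained proof. For finite $p$ the weights are read off from a shortest vector in a translated cone, and neither a separation theorem nor Hölder's inequality is invoked. Under the same assumptions and for finite $p$, the method also determines when all the weights can be positive.

Keywords: multicriteria optimization, (proper) Pareto optimality, scalarization, $L_p$-norm

AMS Subject Classification: 90C29

## 1. INTRODUCTION

Several criteria $f_1,\dots,f_m$ on a set $X$ can seldom be maximized at the same point. A common remedy [6, 13] is to fix goals $g_i$, usually the individual maxima $f_i^*$, and to minimize

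$$G(\boldsymbol x)=\Big(\sum_{i=1}^m \big(v_i\,|g_i-f_i(\boldsymbol x)|\big)^p\Big)^{1/p}.$$

One would like to know that no Pareto optimal point is lost in this way as the weights $v_i$ vary. The main theorem of Šipošová [15, Proposition 4] confirms this for convex target sets, $g_i=f_i^*$ and $1<p<\infty$. Propositions 3 and 5 of that paper cover $p=1$ and $p=\infty$. For convex problems, the fact is attributed in [3] to the earlier monograph [14, p. 81].

The proof in [15] starts from a supporting weighted sum and converts its weights by means of the equality case of Hölder's inequality. The conversion can be shortened, since increasing convex transformations of the criteria preserve the existence of such a sum; see [11]. The shortest route known to us applies the theorem of Fan, Glicksberg and Hoffman [7] directly to the functions $(g_i-f_i)^p$. Essentially this is done for concave criteria in [15, Propositions 1 and 2]. All these arguments leave the main work, the existence of the weights, to a quoted theorem that rests on separating two convex sets which may touch.

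We keep the idea of working with $p$th powers and obtain the weights directly. We take the cone generated by the increments of the $p$th powers and by the unit vectors, translate it by $(1,\dots,1)$, and choose a shortest vector in its closure. The coordinates of this vector are the numbers $v_i^p$. The only facts used without proof are that $t^p$ is increasing and convex for $t\ge0$ and that a non-empty closed subset of $\mathbb R^m$ contains a shortest vector.

The ingredients are classical. Nearest points yield theorems of the alternative in [12, Section 16], and projection onto a cone is a standard approach to Farkas' lemma (see [5]). A least squares proof of Gordan's theorem appears in [4], and closed cones generated by increments appear in [1]. Our contribution is the resulting short arrangement of the whole proof.

Section 2 fixes the notation and Section 3 proves the theorem. Section 4 deals with positive weights for finite $p$. The corresponding statement in [15], Proposition 6, is false as printed, and we replace it with a necessary and sufficient condition. Section 5 compares the proofs.

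## 2. OPTIMALITY NOTIONS AND THE DISTANCE FUNCTION

Let $X$ be a non-empty set, let $f=(f_1,\dots,f_m):X\to\mathbb R^m$ be the vector of criteria to be maximized, and let $Y=f(X)$ be the *target set*. Inequalities between vectors, strict ones included, are meant in every coordinate. We write $\|\cdot\|$ for the Euclidean norm, $\boldsymbol e_i$ for the coordinate unit vectors, and $\boldsymbol 1=(1,\dots,1)$.

A point $\boldsymbol x^*\in X$ is *Pareto optimal* if $f(\boldsymbol x)\ge f(\boldsymbol x^*)$ implies $f(\boldsymbol x)=f(\boldsymbol x^*)$. It is *weakly Pareto optimal* if no $\boldsymbol x\in X$ satisfies $f(\boldsymbol x)>f(\boldsymbol x^*)$. The first property implies the second.

Throughout, the criteria are bounded above and the goals are fixed real numbers $g_i\ge\sup_X f_i$. This includes the choice $g_i=f_i^*=\max_X f_i$ made in [15]. Put $a_i(\boldsymbol x)=g_i-f_i(\boldsymbol x)\ge0$. For a weight vector $\boldsymbol v\ge\boldsymbol 0$ the distance function is

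$$G_{p,\boldsymbol v}(\boldsymbol x)=\Big(\sum_{i=1}^m (v_ia_i(\boldsymbol x))^p\Big)^{1/p}\quad(1\le p<\infty),\qquad G_{\infty,\boldsymbol v}(\boldsymbol x)=\max_{1\le i\le m}v_ia_i(\boldsymbol x).$$

We call the problem *convexlike* if for any finitely many points $\boldsymbol x_k\in X$ and numbers $t_k\ge0$ with sum $1$ there is an $\boldsymbol x\in X$ such that

$$f(\boldsymbol x)\ge\sum_k t_kf(\boldsymbol x_k).\tag{1}$$

This holds, with equality, if $Y$ is convex. It also holds if $X$ is convex and the criteria are concave.

## 3. PARETO OPTIMALITY AND NON-NEGATIVE WEIGHTS

The first statement is a familiar theorem of the alternative, of Gordan–Ville type, for an arbitrary set of vectors. We prove it in full.

**Proposition 1.** Let $S\subseteq\mathbb R^m$, and suppose that every convex combination of vectors of $S$ has a non-negative coordinate. Then there is a non-zero $\boldsymbol w\ge\boldsymbol 0$ such that $\boldsymbol w\cdot\boldsymbol s\ge0$ for all $\boldsymbol s\in S$.

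P r o o f. Let $K$ be the set of finite non-negative linear combinations of vectors from $S\cup\{\boldsymbol e_1,\dots,\boldsymbol e_m\}$. Each vector of $K$ has a non-negative coordinate, because this property survives non-negative scaling and the addition of a non-negative vector. Hence the closure $C$ of $\boldsymbol 1+K$ lies in the closed set $\{\boldsymbol y;\ \max_i y_i\ge1\}$, and so $\boldsymbol 0\notin C$.

Let $\boldsymbol w$ be a shortest vector of $C$. For $\boldsymbol k\in K$ and $t>0$, translation by $t\boldsymbol k$ maps $\boldsymbol 1+K$ into itself, and therefore maps $C$ into itself. Thus

$$0\le\|\boldsymbol w+t\boldsymbol k\|^2-\|\boldsymbol w\|^2=2t\,\boldsymbol w\cdot\boldsymbol k+t^2\|\boldsymbol k\|^2 .$$

As $t$ may be arbitrarily small, $\boldsymbol w\cdot\boldsymbol k\ge0$. The choices $\boldsymbol k=\boldsymbol e_i$ and $\boldsymbol k\in S$ give the assertion. □

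The main theorem follows.

**Proposition 2.** Let the problem be convexlike (for instance, let $Y$ be convex), and let $1\le p<\infty$. For every weakly Pareto optimal point $\boldsymbol x^*$ there is a non-zero $\boldsymbol v\ge\boldsymbol 0$ such that $\boldsymbol x^*$ minimizes $G_{p,\boldsymbol v}$ on $X$.

P r o o f. Let $\boldsymbol s(\boldsymbol x)$ be the vector with coordinates $a_i(\boldsymbol x)^p-a_i(\boldsymbol x^*)^p$. By weak Pareto optimality, every $\boldsymbol s(\boldsymbol x)$ has a non-negative coordinate. So does every convex combination $\sum_k t_k\boldsymbol s(\boldsymbol x_k)$: the point $\boldsymbol x$ from (1) satisfies

$$a_i(\boldsymbol x)^p\le\Big(\sum_k t_ka_i(\boldsymbol x_k)\Big)^p\le\sum_k t_ka_i(\boldsymbol x_k)^p\qquad(1\le i\le m),$$

that is, $\boldsymbol s(\boldsymbol x)\le\sum_k t_k\boldsymbol s(\boldsymbol x_k)$. Proposition 1 now gives a non-zero $\boldsymbol w\ge\boldsymbol 0$ with $\boldsymbol w\cdot\boldsymbol s(\boldsymbol x)\ge0$ for all $\boldsymbol x\in X$. With $v_i=w_i^{1/p}$, this says that $G_{p,\boldsymbol v}(\boldsymbol x)^p\ge G_{p,\boldsymbol v}(\boldsymbol x^*)^p$. □

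Proposition 2 contains Propositions 2, 3 and 4 of [15]. The case $p=\infty$ needs no convexity, and we include the standard argument, as in [15, Proposition 5].

**Proposition 3.** For every weakly Pareto optimal point $\boldsymbol x^*$ there is a non-zero $\boldsymbol v\ge\boldsymbol 0$ such that $\boldsymbol x^*$ minimizes $G_{\infty,\boldsymbol v}$ on $X$.

P r o o f. If $a_i(\boldsymbol x^*)=0$ for some $i$, take $\boldsymbol v=\boldsymbol e_i$. Otherwise take $v_i=1/a_i(\boldsymbol x^*)$ for all $i$. Every $\boldsymbol x$ has $a_i(\boldsymbol x)\ge a_i(\boldsymbol x^*)$ for some $i$, so $G_{\infty,\boldsymbol v}(\boldsymbol x)\ge1=G_{\infty,\boldsymbol v}(\boldsymbol x^*)$. □

## 4. PROPER PARETO OPTIMALITY AND POSITIVE WEIGHTS

The proof of the main theorem is complete. We now ask when zero weights can be avoided.

Fix $\boldsymbol x^*\in X$ and write $z_i(\boldsymbol x)=f_i(\boldsymbol x^*)-f_i(\boldsymbol x)=a_i(\boldsymbol x)-a_i(\boldsymbol x^*)$. For $J\subseteq\{1,\dots,m\}$, call $\boldsymbol x^*$ *properly Pareto optimal for $J$* if there is a $d>0$ such that no $\boldsymbol x\in X$ and $i\in J$ satisfy

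$$z_i(\boldsymbol x)<0\quad\text{and}\quad z_i(\boldsymbol x)+d\,z_j(\boldsymbol x)<0\ \text{ for all }j\in J\setminus\{i\}.\tag{2}$$

For $J=\{1,\dots,m\}$ this is Geoffrion's proper Pareto optimality [8], in the form used in [15]. For empty $J$ the condition is vacuous.

The case $p=1$ of the next result is Geoffrion's theorem [8] in its convexlike form. The perturbation by a multiple of the sum of the criteria, used in the proof, is familiar from modified Chebyshev metrics [9].

**Proposition 4.** Let the problem be convexlike, let $1\le p<\infty$, and let $\boldsymbol x^*\in X$. Put $J=\{1,\dots,m\}$ if $p=1$, and $J=\{i;\ f_i(\boldsymbol x^*)<g_i\}$ if $p>1$. Then $\boldsymbol x^*$ minimizes $G_{p,\boldsymbol v}$ on $X$ for some $\boldsymbol v>\boldsymbol 0$ if and only if it is properly Pareto optimal for $J$.

P r o o f. If $J$ is empty, then all $a_i(\boldsymbol x^*)$ vanish and both conditions hold. Assume that $n=|J|\ge1$. Let $c_i$ be the right derivative of $t^p$ at $a_i(\boldsymbol x^*)$. Then $c_i>0$ for $i\in J$, and $c_i=0$ otherwise.

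Suppose that $\boldsymbol x^*$ is properly Pareto optimal for $J$ with constant $d$. Put $\delta=1/(nd)$, $\sigma=\sum_{j\in J}z_j$, and $s_j=z_j+\delta\sigma$ for $j\in J$. Assume that all the $s_j$ are negative at some point. Summing them gives $\sigma<0$ there. The least of the $z_i$, $i\in J$, then satisfies $z_i\le\sigma/n<0$ and

$$z_i+dz_j<\sigma/n-d\delta\sigma=0\qquad(j\in J),$$

which contradicts the choice of $d$. Hence every vector $\boldsymbol s(\boldsymbol x)=(s_j(\boldsymbol x))_{j\in J}$ has a non-negative coordinate.

Each $s_j$ is an affine function of the criteria with negative or zero coefficients. By (1), every convex combination of the vectors $\boldsymbol s(\boldsymbol x)$ is therefore at least as large as one of them. Proposition 1 yields a non-zero $\boldsymbol u\ge\boldsymbol 0$ in $\mathbb R^J$ with $\boldsymbol u\cdot\boldsymbol s(\boldsymbol x)\ge0$ on $X$. In terms of the positive numbers $\lambda_i=u_i+\delta\sum_{j\in J}u_j$, this reads

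$$\sum_{i\in J}\lambda_iz_i(\boldsymbol x)\ge0\qquad(\boldsymbol x\in X).\tag{3}$$

Choose $\boldsymbol v>\boldsymbol 0$ with $v_i^pc_i=\lambda_i$ for $i\in J$. A convex function lies above its tangents, so

$$G_{p,\boldsymbol v}(\boldsymbol x)^p-G_{p,\boldsymbol v}(\boldsymbol x^*)^p\ge\sum_{i=1}^m v_i^pc_iz_i(\boldsymbol x)=\sum_{i\in J}\lambda_iz_i(\boldsymbol x)\ge0 .$$

Conversely, let $\boldsymbol x^*$ minimize $G_{p,\boldsymbol v}$ with $\boldsymbol v>\boldsymbol 0$, and let $\boldsymbol x\in X$. For $0\le t\le1$, condition (1) provides a point $\boldsymbol x_t$ with $a_i(\boldsymbol x_t)\le a_i(\boldsymbol x^*)+tz_i(\boldsymbol x)$ for all $i$. Thus

$$\sum_{i=1}^m v_i^p\big(a_i(\boldsymbol x^*)+tz_i(\boldsymbol x)\big)^p\ge G_{p,\boldsymbol v}(\boldsymbol x_t)^p\ge G_{p,\boldsymbol v}(\boldsymbol x^*)^p .$$

The outer terms agree at $t=0$, so the left-hand side has a non-negative right derivative there. This is (3) with $\lambda_i=v_i^pc_i>0$ for $i\in J$. Put $d=\sum_{j\in J}\lambda_j/\min_{j\in J}\lambda_j$. A solution of (2) would give

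$$\sum_{j\in J}\lambda_jz_j(\boldsymbol x)\le z_i(\boldsymbol x)\Big(\lambda_i-\frac1d\sum_{j\in J\setminus\{i\}}\lambda_j\Big)<0,$$

contrary to (3). □

In particular, a properly Pareto optimal point of a convexlike problem admits positive weights for $p=1$. It does so for every finite $p$ if it attains none of the goals. Proposition 6 of [15] asserts this for concave criteria on a convex set, $g_i=f_i^*$ and $1<p<\infty$, without the last proviso. The proviso cannot simply be dropped. The problem below is taken from [10, Example 1], and up to scale it is the Pareto front of the example given for $p=\infty$ in [15].

**Example.** Let $X=[0,1]$, $f_1(x)=-x$, $f_2(x)=x-1$, and $g_i=f_i^*=0$. The point $x^*=0$ is properly Pareto optimal, but for $1<p<\infty$ it minimizes no $G_{p,\boldsymbol v}$ with $v_2>0$.

*Details.* Since $z_1+z_2=0$, the system (2) with $J=\{1,2\}$ and $d=1$ has no solution. On the other hand, $G_{p,\boldsymbol v}(x)^p=v_1^px^p+v_2^p(1-x)^p$ has right derivative $-pv_2^p<0$ at $0$.

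The example also shows that deleting the criteria which attain their goals can destroy Pareto optimality, since $x^*=0$ does not maximize $f_2$. Such a deletion is used in the proofs of Propositions 4 and 6 of [15]. The former statement remains true, by our Proposition 2, whose proof deletes no criteria.

## 5. CONCLUDING REMARKS

Written out from first principles, the route through [7] first shows that the set of vectors lying above some $\boldsymbol s(\boldsymbol x)$ is convex. It then supports that set at the origin, which is a boundary point. The usual proof of this step (see, e.g., [2]) approaches the origin by exterior points, projects each of them onto the closure of the set, normalizes the resulting normals, and extracts a convergent subsequence. A further argument gives the signs of the limiting normal. The proof of [15, Proposition 4] needs the same support theorem and adds a case distinction and the Hölder computation.

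In Section 3 a single minimization replaces the sequence of projections. This is possible because the whole cone $K$, however closely it approaches the negative orthant, stays at distance at least $1$ from $-\boldsymbol 1$. The one inequality $\boldsymbol w\cdot\boldsymbol k\ge0$ then gives both the signs of the weights and the optimality of $\boldsymbol x^*$. The same lines cover every finite $p\ge1$, attained and unattained goals, and both convexity hypotheses of [15]. The target set need not be closed or bounded below.
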